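\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sff}{\mathsf{f}}

\title{Sharp prior tail conditions for posterior consistency of discretely observed jump diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove posterior consistency for jump diffusions in any dimension, observed at a fixed frequency, when the drift, the diffusion matrix and the jump kernel are all unknown.
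The uniform Lipschitz bound of earlier work is replaced by an exponential moment under the prior.
For unit diffusion coefficient and a suitably defined Lipschitz constant $\Lambda$, an exponential moment of $\Lambda^{d/2}$ gives weak consistency, and one of $\Lambda^{d}$ gives consistency in total variation.
Counterexamples show that neither exponent can be lowered, in any dimension.
The support condition can be verified from $L^2$ distances between coefficients, even when the path laws are mutually singular.
Gaussian priors, and Dirichlet process priors placed directly on the L\'evy measure, are shown to be consistent.
\end{abstract}

\section{Introduction}

A jump diffusion moves under the combined action of a drift, Brownian noise and Poissonian jumps.
The processes studied here solve
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\tau\,dW_t+\sigma(X_t)\,dW'_t+\int c(X_{t-},z)\,\tilde{\mathcal N}(dt,dz)
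\end{equation}
on $\R^d$, where $\tau>0$, the Brownian motions $W,W'$ are independent, and $\tilde{\mathcal N}$ is an independent compensated Poisson measure with intensity $dt\,M(dz)$.
The whole of $\theta=(\tau,b,\sigma,c)$ is unknown.
The case $\tau=1$, $\sigma=0$ is that of a \emph{unit} jump diffusion.

We observe the process at equally spaced times, and choose the unit of time so that the data are $X_{0:n}=(X_0,X_1,\ldots,X_n)$.
If $p_\theta$ is the transition density over unit time, a prior $\Pi$ gives the posterior
\begin{equation}\label{posterior}
\Pi(B\mid X_{0:n})\propto\int_B q_\theta(X_0)\prod_{i=1}^n p_\theta(X_{i-1},X_i)\,\Pi(d\theta).
\end{equation}
Here $q_\theta$ is an almost everywhere positive density, usually either the stationary density $\pi_\theta$ or one that does not depend on $\theta$.
All densities are taken to be jointly measurable.
The posterior is consistent if it concentrates on parameters whose transition kernels are close to the true one.

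Weak consistency was proved for scalar unit diffusions by \citet{MZ}, for multidimensional ones by \citet{GS}, and for unit jump diffusions by \citet{KSJ}.
The last of these is the work closest to ours.
It requires a single Lipschitz constant for all draws from the prior, a known diffusion coefficient, and mutually equivalent L\'evy measures, which must agree near the origin if they are infinite.
Its authors point to the exclusion of Gaussian priors and to the weakness of the topology as limitations.
Stronger conclusions, including rates, are known for reversible reflected diffusions without jumps \citep{NS,Nickl}, by spectral methods.
There are also consistency theorems for general Markov chains \citep{GT,CW19}, but their hypotheses concern the transition densities, which are intractable for \eqref{sde}.

Our main result determines how far the uniform Lipschitz bound can be relaxed.
We attach to each parameter a number $R_\theta$, computed from $\tau$ and the Lipschitz constants.
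Under Kullback--Leibler support, an exponential prior moment of $R_\theta^{d}$ gives weak consistency, and one of $R_\theta^{2d}$ gives consistency in total variation (Theorem \ref{main}).
Both exponents are optimal, already for unit jump diffusions (Theorem \ref{sharp}).
We also verify Kullback--Leibler support without absolute continuity of the path laws, so that the diffusion matrix and the small jumps may be unknown.
In the setting of \citet{KSJ}, weak consistency is upgraded to total variation consistency, locally uniformly in the starting point (Corollary \ref{bounded}).

Several of our tools are borrowed.
The square root martingale is due to \citet{Walker}, and was adapted to Markov chains by \citet{GT}.
The use of sieves follows \citet{BSW} and \citet{GGR}, and our inconsistent priors follow the overall plan of the i.i.d.\ counterexample in the former paper.
The smoothing estimate uses the method of \citet{FP} and \citet{DR} (see also \citealp{Romito}), together with an interpolation between Wasserstein and total variation distances like that of \citet{CW20}.
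Steering a process by a change of measure is familiar from \citet{ATW}, and \citet{RW} bound relative entropies between continuous diffusions with different diffusion matrices.

Section \ref{jump_diff} contains two estimates for transition densities.
Section \ref{consistency} states both theorems and proves the first.
Section \ref{priors} treats Dirichlet process and Gaussian priors, and constructs the inconsistent priors of the second theorem.
Section \ref{discussion} comments on the scope of the results.

\section{Jump diffusions}\label{jump_diff}

Every $\sigma$-finite measure on a Euclidean space is an image of Lebesgue measure on an interval.
We may therefore take $M$ to be Lebesgue measure on $(0,\infty)$ and absorb an unknown L\'evy measure into $c$, using other mark spaces when convenient.
Put
\[
\kappa(x):=(\sigma(x),c(x,\cdot))\in\mathbb H:=\R^{d\times d}\oplus L^2(M;\R^d).
\]
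Let $\Theta$ be the set of all $\theta=(\tau,b,\kappa)$ with $\tau>0$ and with $b$ and $\kappa$ Lipschitz, and define
\[
\Lambda_\theta:=\max\{1,\Lip(b),\Lip(\kappa)^2\},\qquad R_\theta:=\sqrt{\Lambda_\theta}/\tau .
\]
A change in the unit of time alters $R_\theta$ by a bounded factor.
Any Lipschitz diffusion coefficient $\Sigma$ with $\Sigma\Sigma^\top\ge2\tau^2I$ is covered, by taking $\sigma=(\Sigma\Sigma^\top-\tau^2I)^{1/2}$.

For $\theta\in\Theta$, and also when $\tau=0$, equation \eqref{sde} has a unique strong solution, which is square integrable, Markov and unique in law \citep[Chapter IV]{IW}.
Write $P_t(x,\cdot)$ for its transition kernel, and $P_\theta$ for the kernel at $t=1$.
We denote by $\phi_s$ the $N(0,sI)$ density, by $\Was_1,\Was_2$ the Wasserstein distances, and by $|A|$ the Lebesgue measure of a set $A$.
Constants $C$ may change from line to line.

Call a probability law \emph{$r$-regular} if it has a density $p$ with
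\[
\|p-p*\phi_{sr^2}\|_1\le C_d\,s^{1/4}\qquad\text{for all }s>0,
\]
where $C_d$ is a sufficiently large constant depending only on $d$.
Every convolution with $\phi_{r^2}$ is $r$-regular, and an $r$-regular law is $r'$-regular for $r'<r$.
For smooth $h$ we have
\begin{equation}\label{conv}
\|h*(\mu-\mu')\|_1\le\|\nabla h\|_1\Was_1(\mu,\mu').
\end{equation}
Hence two $r$-regular laws are within $C(s^{1/4}+\Was_1(\mu,\mu')/(r\sqrt s))$ of each other in $L^1$.
Optimising over $s$ gives
\begin{equation}\label{interp}
\|\mu-\mu'\|_1\le C\big(\Was_1(\mu,\mu')/r\big)^{1/3}.
\end{equation}

\begin{prop}\label{smooth}
Let $\theta\in\Theta$, $0<t\le1/\Lambda_\theta$, $T\ge t$ and $r=\tau\sqrt t$. With constants depending only on $d$:
\begin{enumerate}
\item[(a)] $P_T(x,\cdot)$ is $r$-regular;
\item[(b)] $\|P_T(x,\cdot)-P_T(x',\cdot)\|_1\le C(|x-x'|/r)^{1/3}$;
\item[(c)] if $Y$ solves \eqref{sde} from $x$ with the term $\tau\,dW$ deleted, then $P_t(x,\cdot)$ is within $C(\Lambda_\theta t)^{1/6}$ in $L^1$ of the law of $Y_t+\tau W_t$.
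\end{enumerate}
In particular, (a) and (b) hold for $P_\theta$ with $r=1/R_\theta$.
\end{prop}

\begin{proof}
Write $\Lambda=\Lambda_\theta$, and drive $X$ and $Y$ by the same noise.
For $s\le1/\Lambda$, the Cauchy--Schwarz inequality and the It\^o isometry give
\[
\E|X_s-Y_s-\tau W_s|^2\le4\Lambda\int_0^s\E|X_u-Y_u|^2du .
\]
Gronwall's lemma yields $\E|X_s-Y_s|^2\le C\tau^2s$, and therefore
\begin{equation}\label{split}
\E|X_s-Y_s-\tau W_s|\le C\tau\sqrt\Lambda\,s .
\end{equation}
Note that $Y$ is independent of $W$.

Let $\mu=P_T(x,\cdot)$ and $v\in(0,1]$.
Applying \eqref{split} on $[T-vt,T]$ shows that $\mu$ is within $\Was_1$-distance $Crv$ of a law of the form $\mu_v*\phi_{vr^2}$.
Rescale space so that $r=1$.
By \eqref{conv},
\[
\|\mu*\Delta\phi_s\|_1\le\|\Delta\phi_v\|_1+Cv\|\nabla\Delta\phi_s\|_1\le C(v^{-1}+vs^{-3/2}).
\]
For $s\le1$ take $v=s^{3/4}$.
Then $\|\partial_s(\mu*\phi_s)\|_1\le Cs^{-3/4}$, which is integrable at zero.
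Thus $\mu*\phi_s$ converges in $L^1$ as $s\to0$, with error at most $Cs^{1/4}$, and the limit is a density of $\mu$.
This proves (a).

Gronwall's lemma also gives $\Was_1(P_t(x,\cdot),P_t(x',\cdot))\le C|x-x'|$.
So (b) follows from \eqref{interp} for $T=t$, and for larger $T$ because Markov kernels contract $L^1$.
Part (c) follows from \eqref{interp} and \eqref{split}.
\end{proof}

The second estimate takes the place of a pointwise lower bound on the density.
Let
\[
\Theta_K:=\{\theta\in\Theta:\ \Lambda_\theta,\ \tau,\ 1/\tau,\ |b(0)|,\ \textstyle\sup_x\|\kappa(x)\|\le K\},
\]
and put $V=V(x,y):=1+|x|^2+|y|^2$.

\begin{prop}\label{lower}
There is $C=C(d,K)$ such that, for all $\theta\in\Theta_K$, $x\in\R^d$, unit cubes $U$, points $y\in U$ and Borel sets $A\subseteq U$,
\[
P_\theta(x,A)\ge e^{-CV}|A|^C .
\]
\end{prop}

\begin{proof}
Assume $|A|>0$.
Let $m$ be an integer with $m^2\ge\max\{V,K,2\}$, and set $t=m^{-2}$.
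Cut $U$ into $m^d$ equal cubes.
One of them, say $Q$ with centre $y'$, satisfies $|A\cap Q|\ge|A|\,t^{d/2}$.

We first bring the process close to $y'$.
Let $Z$ solve \eqref{sde} on $[0,1-t]$ from $x$, with the drift replaced by $(y'-Z_s)/(1-s)$.
If $\mathcal M$ is its martingale part, then
\[
Z_s-y'=(1-s)\Big(x-y'+\int_0^s\frac{d\mathcal M_u}{1-u}\Big),\qquad
\E|Z_s-y'|^2\le C\{(1-s)^2V+(1-s)\}.
\]
As $tV\le1$, the ball $G$ of centre $y'$ and radius $C\sqrt t$ contains $Z_{1-t}$ with probability at least $1/2$.
The process $Z$ solves the original equation with $W$ replaced by $W+\int h_s\,ds$, where
\[
h_s=\frac1\tau\Big(\frac{y'-Z_s}{1-s}-b(Z_s)\Big),\qquad \E\int_0^{1-t}|h_s|^2ds\le C(V+\log m).
\]
By Girsanov's theorem, the relative entropy of the law of $Z_{1-t}$ with respect to $P_{1-t}(x,\cdot)$ is at most half of this expectation.
(Switch $h$ off when $\int|h|^2$ reaches $j$, so that Novikov's condition holds, and let $j\to\infty$ using lower semicontinuity of relative entropy.)
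The relative entropy of $\mu$ with respect to $\mu'$ is at least $\mu(G)\log(1/\mu'(G))-\log2$.
Hence
\[
P_{1-t}(x,G)\ge e^{-CV}m^{-C}.
\]

Now start the process $Y$ of Proposition \ref{smooth}(c) at $z\in G$.
Then $\E|Y_t-z|^2\le C(t^2V+t)\le Ct$, so $|Y_t-y'|\le C\sqrt t$ with probability at least $1/2$.
On that event the conditional density of $Y_t+\tau W_t$ given $Y_t$ is at least $C^{-1}t^{-d/2}$ on $Q$.
Therefore
\[
P_t(z,A)\ge C^{-1}|A|-Cm^{-1/3}.
\]
Take $m=\lceil C'V|A|^{-3}\rceil$, with $C'$ so large that the second term is at most half of the first.
The Markov property at time $1-t$ gives the claim.
\end{proof}

In particular, when $\kappa$ is bounded, the transition densities and any stationary density are positive almost everywhere.

\section{Consistency for discrete observations}\label{consistency}

Throughout, the data come from a stationary solution of \eqref{sde} with parameter $\theta_0\in\Theta$ and marginal law $\pi_0$, and the sequence $(X_n)$ is ergodic.
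No mixing rate is assumed.
The subscript $0$ refers to $\theta_0$.

\begin{defn}
With suprema over Borel sets $S$, let
\begin{align*}
d_w(\theta)&:=\sup_S\int|P_\theta(x,S)-P_0(x,S)|\,\pi_0(dx),\\
d_s(\theta)&:=\int\sup_S|P_\theta(x,S)-P_0(x,S)|\,\pi_0(dx).
\end{align*}
The posterior is \emph{weakly consistent} if $\Pi(d_w>\eps\mid X_{0:n})\to0$ almost surely for every $\eps>0$, and \emph{strongly consistent} if the same holds for $d_s$.
\end{defn}

The weak topology of \citet{MZ} and \citet{KSJ} is generated by the quantities $\|P_\theta f-P_0f\|_{L^1(\rho)}$, for bounded continuous $f$ and a finite measure $\rho$.
For $0\le f\le1$, integration over level sets gives $\|P_\theta f-P_0f\|_{L^1(\pi_0)}\le d_w(\theta)$.
So our weak consistency implies theirs for every $\rho\ll\pi_0$, and is in addition uniform over $f$.
General $\rho$ is covered by Corollary \ref{bounded}.

To describe the support of the prior, put
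\[
\KL(\theta):=\E_0\log\frac{p_0}{p_\theta}(X_0,X_1),\qquad
D(\theta)^2:=|\tau-\tau_0|^2+\int\big(|b-b_0|^2+\|\kappa-\kappa_0\|^2\big)d\pi_0 .
\]

\begin{thm}\label{main}
Let $\Pi$ be a prior on $\Theta$ such that
\begin{equation}\label{kl}
\Pi(\KL(\theta)<\eps)>0\qquad\text{for every }\eps>0 .
\end{equation}
\begin{enumerate}
\item[(i)] If $\int\exp(aR_\theta^{d})\,\Pi(d\theta)<\infty$ for some $a>0$, the posterior is weakly consistent.
\item[(ii)] If $\int\exp(aR_\theta^{2d})\,\Pi(d\theta)<\infty$ for some $a>0$, the posterior is strongly consistent.
\end{enumerate}
Moreover, \eqref{kl} holds whenever $\pi_0$ has a finite second moment and, for some $K$,
\begin{equation}\label{support}
\Pi(\theta\in\Theta_K:D(\theta)<\eps)>0\qquad\text{for every }\eps>0 .
\end{equation}
\end{thm}

The exponents $d$ and $2d$ are the best possible.

\begin{thm}\label{sharp}
Let $d\ge1$, and let $\theta_0$ describe a standard Brownian motion which jumps at rate one to an independent $N(0,I)$ point.
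Take $q_\theta=\pi_\theta$, or $q_\theta$ independent of $\theta$, and let $\psi(y)=\tanh y_1$.
There is $\eps_0>0$ with the following property. Suppose that either
\begin{enumerate}
\item[(i)] $0<\gamma<d$ and $B=\{\theta:\|P_\theta\psi-P_0\psi\|_{L^1(\pi_0)}>\eps_0\}$, or
\item[(ii)] $0<\gamma<2d$ and $B=\{\theta:d_s(\theta)>\eps_0\}$.
\end{enumerate}
Then there is a prior on uniformly ergodic unit jump diffusions of finite jump rate which satisfies \eqref{kl}, has $\int\exp(aR_\theta^\gamma)\,\Pi(d\theta)<\infty$ for every $a>0$, and yet gives
\[
\limsup_{n\to\infty}\Pi(B\mid X_{0:n})=1\qquad\text{almost surely.}
\]
\end{thm}

\begin{rmk}
Thus \eqref{kl} alone does not imply weak consistency, even for $d=1$.
Taking $\gamma=d$ in Theorem \ref{sharp}(ii) gives a prior which is weakly but not strongly consistent.
\end{rmk}

Theorem \ref{sharp} is proved in Section \ref{bad}.
Theorem \ref{main} rests on two lemmas, the first of which gives its last assertion.

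\begin{lem}\label{kl_lemma}
If $\pi_0$ has a finite second moment, $\theta_k\in\Theta_K$ and $D(\theta_k)\to0$, then $\KL(\theta_k)\to0$.
\end{lem}

\begin{proof}
Write $p_k=p_{\theta_k}$, and let $Q_0$ be the law of $(X_0,X_1)$.
Let $X^k$ solve \eqref{sde} with parameter $\theta_k$, using the same noise and initial value as $X$.
Decompose
\[
b_k(X^k_s)-b_0(X_s)=\{b_k(X^k_s)-b_k(X_s)\}+(b_k-b_0)(X_s),
\]
and likewise for $\kappa$.
Stationarity and Gronwall's lemma give $\E|X^k_1-X_1|^2\le CD(\theta_k)^2$.
By Proposition \ref{smooth}(a), \eqref{interp} and Jensen's inequality, $d_s(\theta_k)\le CD(\theta_k)^{1/3}$.
Hence $p_k/p_0\to1$ in $Q_0$-probability, and it suffices to show that $\log^+(p_0/p_k)$ is uniformly $Q_0$-integrable.

Let $C$ be the constant of Proposition \ref{lower} and $\alpha=1/(2C)$.
For a unit cube $U$ put $V_U=\inf_{y\in U}V(x,y)$.
Applying that proposition to $A=\{y\in U:p_k(x,y)\le s\}$, whose probability is at most $s$, gives $|A|\le e^{V_U}s^{1/C}$.
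Consequently $\int_Up_k(x,y)^{-\alpha}dy\le2e^{V_U}$.
Summing over a tiling by unit cubes shows that $H_k:=p_k^{-\alpha}e^{-2V}/p_0$ has bounded $Q_0$-mean.
Now
\[
\log\frac{p_0}{p_k}=\Big(1+\frac1\alpha\Big)\log p_0+\frac{2V+\log H_k}{\alpha}.
\]
The variables $\log^+H_k$ are bounded in $L^2(Q_0)$, and $V$ is integrable.
Finally, $p_0(x,\cdot)*\phi_s\le s^{-d/2}$, so regularity with $s=(2/u)^{2/d}$ gives $Q_0(p_0>u)\le Cu^{-1/(2d)}$.
Thus $\log^+p_0$ is integrable as well.
\end{proof}

For $0<\eps<1$, an \emph{$\eps$-alternative} is a set of the form
\begin{equation}\label{alt}
\Big\{\theta:\int F(x,y)\,(p_0-p_\theta)(x,y)\,dy\ge\eps\ \text{ for $\pi_0$-almost all }x\in A\Big\},
\end{equation}
where $\pi_0(A)\ge\eps$ and $F$ is measurable with values in $[0,1]$.
We write
\[
L_n(\theta):=\frac{q_\theta(X_0)}{\pi_0(X_0)}\prod_{i=1}^n\frac{p_\theta}{p_0}(X_{i-1},X_i),\qquad\text{so that }\E_0L_n(\theta)\le1 .
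\]

\begin{lem}\label{test}
Assume \eqref{kl}, and let $\beta=\eps^3/56$.
Suppose that for all large $n$ the set $B$ is covered by at most $e^{\beta n}$ $\eps$-alternatives together with a set of prior mass $O(e^{-an})$, where $a>0$.
Then $\Pi(B\mid X_{0:n})\to0$ almost surely.
\end{lem}

\begin{proof}
If $\KL(\theta)<\infty$, the ergodic theorem gives $n^{-1}\log L_n(\theta)\to-\KL(\theta)$.
By \eqref{kl}, Fubini's theorem and Fatou's lemma, $e^{\eta n}\int L_n\,d\Pi\to\infty$ almost surely for every $\eta>0$.
It therefore suffices to show that $\int_BL_n\,d\Pi$ decays exponentially.
By Markov's inequality and the Borel--Cantelli lemma, the set of small prior mass eventually contributes at most $e^{-an/2}$.

Fix an alternative \eqref{alt}, let $I_n$ be the integral of $L_n$ over it, and put
\[
S_n=\sum_{i=0}^{n-1}1_A(X_i),\qquad T_n=\sum_{i=0}^{n-2}P_0(X_i,A).
\]
When $I_n>0$, the ratio $I_{n+1}/I_n$ equals $\hat p(X_{n+1})/p_0(X_n,X_{n+1})$, where $\hat p$ is a mixture of the densities $p_\theta(X_n,\cdot)$ over the alternative, with weights determined by $X_{0:n}$.
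If $X_n\in A$, the total variation distance between $\hat p$ and $p_0(X_n,\cdot)$ is almost surely at least $\eps$.
Their Hellinger affinity is then at most $\sqrt{1-\eps^2}\le e^{-\eps^2/2}$.
Also $\E_0[e^{-1_A(X_{i+1})}\mid X_{0:i}]\le e^{-P_0(X_i,A)/2}$.
Iterating these two bounds gives
\[
\E_0\big[\sqrt{I_n}\,e^{\eps^2S_n/2}\big]\le1,\qquad\E_0\big[e^{T_n/2-S_n}\big]\le1 .
\]
By Markov's inequality, a union bound and Borel--Cantelli, both variables are eventually at most $e^{2\beta n}$ for all alternatives in the $n$th cover.

The functions $P_0(\cdot,A)$, with $A$ Borel, are uniformly bounded and equicontinuous by Proposition \ref{smooth}(b).
The empirical law of the data converges weakly to $\pi_0$ almost surely, so $T_n/n\to\pi_0(A)$ uniformly in $A$.
Eventually, then, $T_n\ge\eps n/2$ and $S_n\ge(\eps/4-2\beta)n$ throughout the cover.
The sum of the $I_n$ is at most
\[
\exp\{5\beta n-\eps^2(\eps/4-2\beta)n\}\le e^{-\eps^3n/8}.\qedhere
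\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a small $\eps>0$.
Let $B=\{d_w>32\eps\}$ and $\gamma=d$ in case (i), and $B=\{d_s>32\eps\}$ and $\gamma=2d$ in case (ii).
For $\theta\in B$ there are sets $S_x$ with $\int(P_0(x,S_x)-P_\theta(x,S_x))^+\pi_0(dx)>16\eps$.
In case (ii) take $S_x=\{y:p_0(x,y)>p_\theta(x,y)\}$.
In case (i) take a set nearly attaining $d_w$, or its complement, so that $S_x$ does not depend on $x$.
In both cases
\[
G:=\{x:P_0(x,S_x)-P_\theta(x,S_x)>8\eps\}\quad\text{satisfies}\quad\pi_0(G)>8\eps .
\]
Choose cubes $J,J'$, not depending on $\theta$, with $\pi_0(J^c)<\eps$ and $P_0(x,J')>1-\eps$ for $x\in J$.

Suppose that $R\ge\max\{1,R_\theta,R_{\theta_0}\}$.
Tile $\R^d$ by cubes of side $\zeta/R$, and let $\mathsf A$ be the operator which averages over each tile.
For a $1/R$-regular density $p$, comparison with $p*\phi_{s/R^2}$ and the Poincar\'e inequality give $\|p-\mathsf Ap\|_1\le C(s^{1/4}+\zeta s^{-1/2})$.
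By Proposition \ref{smooth} we can thus choose $\zeta=\zeta(\eps,d)$ so that, for $p\in\{p_0,p_\theta\}$ and $x,x'$ in the same tile,
\[
\|p(x,\cdot)-\mathsf Ap(x,\cdot)\|_1\le\eps,\qquad\|p(x,\cdot)-p(x',\cdot)\|_1\le\eps .
\]
Let $A$ be the union of the tiles $Q$ that meet $G\cap J$, so that $\pi_0(A)\ge\eps$, and pick $x_Q\in Q\cap G\cap J$.
For $x\in Q$, let $F(x,\cdot)$ be $\mathsf A1_{S_{x_Q}\cap J'}$ rounded down to a multiple of $\eps$, and let $F(x,\cdot)=0$ off $A$.
Of the gap $8\eps$ at $x_Q$, we lose at most $\eps$ by intersecting with $J'$, $2\eps$ by averaging, $\eps$ by rounding, and $2\eps$ by moving from $x_Q$ to $x$.
Hence $\theta$ lies in the $\eps$-alternative defined by $(A,F)$.

The number $N$ of tiles meeting $J\cup J'$ is $O(R^d)$.
There are at most $2^N(1+1/\eps)^N$ possible pairs $(A,F)$ in case (i), and at most $2^N(1+1/\eps)^{N^2}$ in case (ii).
So $B\cap\{R_\theta\le R\}$ is covered by $\exp(C'R^\gamma)$ $\eps$-alternatives, with $C'$ independent of $R$.
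Take $R^\gamma=\beta n/C'$.
By Markov's inequality $\Pi(R_\theta>R)=O(e^{-a\beta n/C'})$, and Lemma \ref{test} applies.
\end{proof}

\begin{cor}\label{bounded}
Suppose that \eqref{kl} holds, that $\kappa_0$ is bounded, and that $R_\theta$ is bounded on a set of prior probability one.
Then for every compact $J$ and $\eps>0$,
\[
\Pi\Big(\sup_{x\in J}\|p_\theta(x,\cdot)-p_0(x,\cdot)\|_1>\eps\ \Big|\ X_{0:n}\Big)\to0\qquad\text{almost surely.}
\]
\end{cor}

\begin{proof}
By Proposition \ref{smooth}(b), a discrepancy above $\eps$ at a point of $J$ stays above $\eps/2$ on a ball of fixed radius around it.
By Proposition \ref{lower}, the $\pi_0$-masses of these balls are bounded below.
So $d_s$ is bounded below on the set in question, and Theorem \ref{main}(ii) applies.
\end{proof}

\begin{rmk}
The classes in Theorem 1 of \citet{KSJ} have $\tau=1$, $\sigma=0$ and bounded $\kappa$.
They satisfy uniform bounds $\Lip(b)^2,\Lip(\kappa)^2\le C_1$ and $M(|z|>1)\le C_5$.
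Compensating the large jumps adds at most $\sqrt{C_1C_5}$ to $\Lip(b)$, so $R_\theta$ is bounded.
The support hypothesis of that theorem is used only through \eqref{kl}.
Corollary \ref{bounded} thus strengthens its conclusion, for every finite measure $\rho$.
\end{rmk}

\section{Example priors}\label{priors}

In Sections \ref{dp} and \ref{gauss} we assume that $\pi_0$ has a finite second moment.

\subsection{Dirichlet process priors}\label{dp}

Consider unit jump diffusions with additive jumps, $c(x,z)=c(z)$.
The law of the process depends on $c$ only through the L\'evy measure $\nu=M\circ c^{-1}$ on $\R^d\setminus\{0\}$, and $R_\theta$ does not depend on $\nu$ at all.
Let $\nu=\alpha P$, where $\alpha$ has a positive density on $(0,\infty)$ and $P$ is a Dirichlet process \citep{Ferguson} whose base measure has full support and a finite second moment.
Let $\alpha$, $P$ and $b$ be independent.

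\begin{prop}
Suppose that $\int\exp(a\Lip(b)^d)\,d\Pi<\infty$ for some $a>0$.
Suppose also that, for some $K$, the set $\{\Lip(b)\le K,\ \|b-b_0\|_{L^2(\pi_0)}<\eps\}$ has positive prior mass for every $\eps>0$.
Then the posterior is strongly consistent, whatever the true L\'evy measure $\nu_0$ with $\int|z|^2\nu_0(dz)<\infty$.
\end{prop}

\begin{proof}
Represent $\nu_0$ by $c_0\in L^2(0,\infty)$, and take a step function $c_*$, vanishing outside some interval $(0,A)$, with $\|c_*-c_0\|_2<\eps$.
For $\alpha\in(A,A+1)$, let $P_\alpha$ be the finitely supported law of $c_*$ under the uniform distribution on $(0,\alpha)$.
The Dirichlet process charges every $\Was_2$-ball around $P_\alpha$.
Indeed, the masses of small disjoint balls around the atoms, and of the remaining set, have a nondegenerate Dirichlet law.
They are independent of the normalised restriction of $P$ to the remaining set, whose second moment is almost surely finite.

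Realising an optimal coupling on each step of $c_*$ gives a representative $c$ of $\alpha P$ with $\|c-c_*\|_2^2=\alpha\Was_2(P,P_\alpha)^2$.
The conditions on $b$ also bound $|b(0)|$.
Lemma \ref{kl_lemma} now gives \eqref{kl}, and Theorem \ref{main}(ii) applies.
\end{proof}

Every draw of $\nu$ is finite and discrete, whereas $\nu_0$ may be diffuse and of infinite variation.

\subsection{Gaussian priors}\label{gauss}

If $\tau=1$ and $(b,\kappa)$ is a Gaussian element of a separable Banach space of Lipschitz maps, Fernique's theorem gives an exponential moment of $R_\theta^4$.
This meets the moment condition of Theorem \ref{main}(i) for $d\le4$, and that of Theorem \ref{main}(ii) for $d\le2$.
A different cover in Lemma \ref{test} reaches every dimension.

Let $C^1_0(E)$ be the space of continuously differentiable maps $\R^d\to E$ which vanish at infinity together with their derivatives.
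Take the following to be independent:
\begin{enumerate}
\item a variable $\tau$ with $\E\exp\{a(\tau+1/\tau)\}<\infty$ for some $a>0$;
\item any centred Gaussian element $g$ of $C_0^1(\R^d)$ with full support, which defines the drift $b(x)=-x+\tau g(x)$;
\item $\kappa=\sum_ja_jZ_j\varphi_j$, where the $Z_j$ are independent standard normal variables, the unit vectors $\varphi_j$ span a dense subspace of $C_0^1(\mathbb H)$, and $a_j>0$ decays faster than every power of $j$.
\end{enumerate}

\begin{prop}
In every dimension, this prior is strongly consistent at each $\theta_0$ with $\kappa_0$ bounded and $\tau_0$ in the support of $\tau$.
\end{prop}

\begin{proof}
Cut off $(b_0(x)+x)/\tau_0$ and $\kappa_0(x)$ smoothly between radii $j$ and $2j$, and mollify.
By linear growth, the Lipschitz constants of the approximations stay bounded, and they converge in $L^2(\pi_0)$.
Small $C^1$-balls around them have positive prior mass, so \eqref{support} holds.

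We need two continuity bounds for $\rho_\infty(\theta,\theta'):=\sup_x\|p_\theta(x,\cdot)-p_{\theta'}(x,\cdot)\|_1$.
If the parameters differ only in $g$, Girsanov's theorem and Pinsker's inequality give
\begin{equation}\label{cont1}
\rho_\infty(\theta,\theta')\le\|g-g'\|_\infty .
\end{equation}
In general, let $\ell\ge\max\{\Lambda_\theta,\Lambda_{\theta'}\}$ be an integer and $\Delta=|\tau-\tau'|+\|b-b'\|_\infty+\|\kappa-\kappa'\|_\infty$.
By Gronwall's lemma, the two kernels over time $1/\ell$ are within $C\Delta/\sqrt\ell$ in $\Was_1$.
Using \eqref{interp} and telescoping over $\ell$ steps gives
\begin{equation}\label{cont2}
\rho_\infty(\theta,\theta')\le C\ell\,\big(\Delta/\min\{\tau,\tau'\}\big)^{1/3}.
\end{equation}

Fix $\eps$, take $\beta$ from Lemma \ref{test}, and let $\eta=\eps/7$.
Let $G_n$ be the $\eta$-neighbourhood, in $C_0^1$, of the Cameron--Martin ball of $g$ with radius $\sqrt{\beta n}$.
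We argue as in \citet{VZ}.
By Borell's inequality, $\Pi(g\notin G_n)$ is exponentially small.
An $\eta$-ball centred in the Cameron--Martin ball has mass at least $e^{-\beta n/2}\Pi(\|g\|_{C^1}\le\eta)$.
By packing, $G_n$ is covered by $O(e^{\beta n/2})$ balls of radius $3\eta$.

Outside a set of exponentially small mass, we have $g\in G_n$, $\|g\|_{C^1}\le n$, $1/n\le\tau\le n$ and $|Z_j|\le n+j$ for all $j$.
These bounds imply $\Lambda_\theta\le Cn^2$.
Divide this set into pieces by specifying the ball containing $g$, and the values of $\tau$ and of $Z_j$, $j\le\sqrt n$, to within $n^{-10}$.
There are $\exp\{\beta n/2+O(\sqrt n\log n)\}$ pieces.
Within a piece, changing $(\tau,\kappa)$ with $g$ fixed gives $\Delta=O(n^{-9})$, so \eqref{cont2} is $O(n^{-2/3})$.
With \eqref{cont1}, each piece has $\rho_\infty$-diameter at most $\eps$ for large $n$.

If a piece contains $\theta$ with $d_s(\theta)>3\eps$, it lies in the $\eps$-alternative with $F=1\{p_0>p_\theta\}$ and $A=\{x:\int(p_0-p_\theta)^+(x,y)\,dy>2\eps\}$.
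Lemma \ref{test} finishes the proof.
\end{proof}

\subsection{Inconsistent priors}\label{bad}

We now prove Theorem \ref{sharp}.
Its true parameter has $M=N(0,I)$, $c(x,z)=z-x$ and $b(x)=-x$, with
\[
p_0(x,y)=e^{-1}\phi_1(y-x)+\int_0^1e^{-t}\phi_{1+t}(y)\,dt,\qquad\pi_0=\int_0^\infty e^{-t}\phi_{1+t}\,dt .
\]
Both densities are at most one.
They are mixtures of Gaussian densities with variance at least one, so every $\Z^d$-periodic set $A$ satisfies
\begin{equation}\label{periodic}
\pi_0(A)\le\sup_xP_0(x,A)\le C\,|A\cap[0,1)^d| .
\end{equation}
The main step is to find finite families of wrong parameters whose average likelihood is not much smaller than the true likelihood.

\begin{lem}\label{families}
There is $\eps_0>0$ such that the following holds in both cases of Theorem \ref{sharp}.
For every $\eps>0$ there are arbitrarily large $n$, and finite families $\Xi\subset B$ of uniformly ergodic unit jump diffusions of finite jump rate, such that
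\[
\max_{\theta\in\Xi}R_\theta^\gamma\le\eps^2n,\qquad
\Prb_0\Big(\frac1{\#\Xi}\sum_{\theta\in\Xi}L_n(\theta)\ge e^{-\eps n}\Big)\ge1-\eps .
\]
\end{lem}

The processes in $\Xi$ store a label in the fine digits of their position, and the label biases a later jump.
A clock, stored in the same way, erases the label before the next observation with high probability.
The direction of the bias is given by an array of signs, which is too large to be learned from $n$ observations.

\begin{proof}
We use two large integers $m$ and $k$, and always let $k\to\infty$ before $m\to\infty$.
Constants $C$ depend only on $d$, and constants $C_m$ also on $m$.

\emph{Step 1: a Markov chain that imitates the truth.}
Its states are $\xi=(u,s,v)$, with position $u\in m^{-1}\Z^d$, clock $s\in\{0,\ldots,m\}$ and label $v=(i,\se,\sff)\in\{1,\ldots,k^d\}\times\{\pm1\}^2$.
Let $\varrho$ be the law on $\{0,\ldots,m\}$ with $\varrho(s\ge j)=(1+2/(3m))^{-j}$ for $0\le j\le m$.
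The chain is driven by independent Poisson streams of events:
\begin{itemize}
\item \emph{steps}: each coordinate of $u$ moves by $\pm1/m$, at rate $m^2/2$ in each direction;
\item \emph{ticks}, at rate $3m/2$: $s$ increases by one if $s<m$, and $v$ is redrawn uniformly if $s=m$;
\item \emph{renewals}, at rate one: $s$ is set to $0$ and $v$ is redrawn uniformly;
\item \emph{resets}, at rate one: $u$, $s$ and $v$ are redrawn independently, with $u+[0,1/m)^d$ the cube containing an $N(0,I)$ point, $s\sim\varrho$ and $v$ uniform.
\end{itemize}
An event that redraws $v$ is called a \emph{refresh}.
The product of $\varrho$ and the uniform law is stationary for $(s,v)$ between resets.

Cut each cube $u+[0,1/m)^d$ into $k^d$ equal cubes, indexed by $i$.
Cut each of these along the first axis into slabs of relative volume $\varrho(s)/4$, indexed by $(s,\se,\sff)$.
Do this in the same way for all $u$, and identify states with the resulting \emph{cells}.
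Write $i(x)$, $s(x)$, and so on, for the components of the cell containing $x$.
Let $\bar p(x,\cdot)$ be the density of a uniform point $\bar X_1$ of the cell occupied at time one, when the chain starts in the cell of $x$.

We claim that, as $m\to\infty$ and uniformly in $k$,
\begin{equation}\label{base}
\sup_x\|\bar p(x,\cdot)-p_0(x,\cdot)\|_1\to0,\qquad\E_0\log^+(p_0/\bar p)(X_0,X_1)\to0 .
\end{equation}
Suppose first that there is no reset in $[0,1]$.
Then $u$ and $(s,v)$ evolve independently.
Two copies of $(s,v)$ driven by the same events and draws agree after $m+1$ ticks, which occur by time one with probability tending to one.
So $(s,v)$ is asymptotically stationary, and $\bar X_1$ is asymptotically uniform on its cube of side $1/m$.
By the local limit theorem for the steps, its conditional density approaches $\phi_1(\cdot-x)$ in $L^1$.

If instead the last reset occurs at time $1-t$, the conditional density of $\bar X_1$ is the cube-by-cube average of $\phi_1$, convolved with the law of the steps made in time $t$.
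This tends to $\phi_{1+t}$ in $L^1$.
It is also at least $C^{-1}e^{-C|y|^2}$, because the steps have total variance at most $d$.
This proves the first limit in \eqref{base}, and the bound $\log^+(p_0/\bar p)\le C(1+|y|^2)$.
The second limit follows by dominated convergence.

\emph{Step 2: biasing the chain.}
We multiply the probability that an event takes $\xi$ to $\xi'$ by
\[
1+\tfrac12\,\se\,\omega_i\,\sgn(u')\ \text{ at resets in case (i)},\qquad
1+\tfrac12\,\se\,\omega_{ii'}\,\sff'\ \text{ at renewals in case (ii)}.
\]
Here $\sgn(u')$ is the sign of the first coordinate inside $u'+[0,1/m)^d$.
The array $\omega$ consists of $N$ signs, where $N=k^d$ in case (i) and $N=k^{2d}$ in case (ii).
Each factor averages to one over $\xi'$, so this defines a Markov chain.
Let $\bar p_\omega$ be its analogue of $\bar p$.

The density of the biased path law with respect to the unbiased one is the product of the factors along the path.
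Expand this product.
A term involving an event other than the first refresh contains the sign $\se$ drawn at the refresh preceding that event.
This sign is overwritten at the event, so it occurs only once in the term.
Under the unbiased law it is fair, and independent of the rest of the term and of the final state.
Such terms therefore contribute nothing.
In case (ii), the term of the first refresh also contributes nothing on paths with a second refresh, by the same reasoning applied to $\sff'$.
Hence
\begin{equation}\label{linear}
\bar p_\omega(x,y)=\bar p(x,y)\{1+h(x,y)\,\omega_{j(x,y)}\},\qquad|h|\le\tfrac12,
\end{equation}
where $h$ and $j$ do not depend on $\omega$.
Explicitly, with $T$ the time of the first refresh, and conditioning the unbiased chain on its initial and final cells,
\begin{align*}
\text{(i)}\quad&j=i(x),&&h=\tfrac12\se(x)\,\E[\sgn(u_T)1_\Gamma\mid\xi_0,\xi_1],\\
\text{(ii)}\quad&j=(i(x),i(y)),&&h=\tfrac12\se(x)\sff(y)\,\Prb(\Gamma'\mid\xi_0,\xi_1).
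\end{align*}
Here $\Gamma$ is the event that $T\le1$ and the first refresh is a reset.
The event $\Gamma'$ is that $[0,1]$ contains exactly one refresh, which is a renewal.

\emph{Step 3: the bias does not vanish.}
Call $x$ \emph{young} if $s(x)\le m/8$.
Young points fill the fraction $\varrho(s\le m/8)$ of each cube of side $1/m$, so their $\pi_0$-mass tends to $1-e^{-1/12}$, uniformly in $k$.
Let $x$ be young.

In case (ii), $\|\bar p_\omega(x,\cdot)-\bar p(x,\cdot)\|_1=\Prb(\Gamma')/2$.
Suppose that $[0,1]$ contains no reset and exactly one renewal, which lies in $[0.4,0.5]$.
This has probability $e^{-2}/10$.
With probability tending to one there are at most $7m/8$ ticks in $[0,0.5]$ and at most $m$ ticks in $[0.4,1]$, and then $\Gamma'$ occurs.
So $\Prb(\Gamma')\ge e^{-2}/10-o(1)$.

In case (i),
\[
\Big|\int\psi(y)(\bar p_\omega-\bar p)(x,y)\,dy\Big|=\tfrac12\big|\E[\sgn(u_T)\psi(\bar X_1)1_\Gamma]\big| .
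\]
Paths with a second reset contribute zero.
Let $\Gamma''$ be the rest of $\Gamma$.
Exchanging the roles of resets and renewals above gives $\Prb(\Gamma'')\ge e^{-2}/10-o(1)$.
On $\Gamma''$ we have $\bar X_1=U+S+O(1/m)$, where $U$ is the $N(0,I)$ point drawn at the reset and $S$ is the sum of the later steps.
The expectation is thus $\E[H(S)1_{\Gamma''}]+O(1/m)$, where
\[
H(z)=\tfrac12\E[\tanh(z_1+|U_1|)-\tanh(z_1-|U_1|)]
\]
is continuous and strictly positive.
As $\E[|S|^2\mid\Gamma'']\le d$, the expectation is bounded away from zero for large $m$.

Together with \eqref{base}, this gives $\eps_0=\eps_0(d)>0$ such that, for large $m$ and all $k$ and $\omega$, the distance defining $B$ exceeds $2\eps_0$ for the kernel $\bar p_\omega$.

\emph{Step 4: realising the chain as a unit jump diffusion.}
Choose $\iota\in(0,1/4)$ so that $(1+3\iota)\gamma$ is less than $d$ in case (i), and less than $2d$ in case (ii).
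Put $w=k^{-1-\iota}$ and $\lambda=k^{2+4\iota}$.
The \emph{depth} of $x$ is its distance from the boundary of its cell.
Let $\chi(x)=\min\{1,\operatorname{depth}(x)/w\}$.
The \emph{core} of a cell consists of its points of depth at least $2w$, and $O$ is the set of all points of depth at least $3w$.
The complement of $O$ fills at most a fraction $C_mk^{-\iota}$ of each cell, so $\pi_0(O^c)\le C_mk^{-\iota}$ by \eqref{periodic}.

Let $\theta_\omega$ describe a standard Brownian motion with three kinds of jumps.
\begin{enumerate}
\item At each event of the biased chain, draw the next state $\xi'$ from the current cell $\xi$ by the rule for that event, and then draw $\Phi$ uniformly from the core of $\xi'$.
Jump from $x$ to $\chi(x)\Phi$ at a reset, and to $x+\chi(x)(\Phi-x)$ otherwise.
\item At rate $\lambda$, draw $\Phi$ uniformly from the core of the current cell and jump to $x+\chi(x)(\Phi-x)$. Call this a \emph{shuffle}.
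\item At rate $1/k$, jump to an independent $N(0,I)$ point.
\end{enumerate}
Generate each draw from a uniform mark $z$.
This is \eqref{sde} with $\tau=1$, $\sigma=0$, finite $M$ and $b=\int c\,dM$.
Each jump map is continuous in $x$, because $\chi$ vanishes on cell boundaries, so its Lipschitz constant as a map into $L^2(dz)$ can be computed cell by cell.
It is at most $Ck^\iota$ for shuffles, where $|\Phi-x|\le C/k$.
It is at most $C/w$ for the other jumps, since $\E|\Phi|^2\le C$ at resets and $|\Phi-x|\le C$ at the remaining events.
Weighting by the rates gives $\Lambda_{\theta_\omega}\le C_m(\lambda k^{2\iota}+w^{-2})$, and so
\begin{equation}\label{Rbound}
R_{\theta_\omega}\le C_mk^{1+3\iota}.
\end{equation}

We need two lower bounds on the transition density $p_\omega$ of $\theta_\omega$, each for almost every $y$.
For large $k$ the total jump rate is at most $2\lambda$.
Paths whose last jump is of the third kind give
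\begin{equation}\label{crude}
p_\omega(x,y)\ge k^{-1}\int_0^1e^{-2\lambda t}\phi_{1+t}(y)\,dt\ge2k^{-4}\phi_1(y).
\end{equation}
So $\theta_\omega$ is uniformly ergodic, and its stationary density obeys the same bound.

Next let $\mathcal G$ be the event that $[0,1]$ contains a shuffle and no jump of the third kind, and that $W$ oscillates by less than $w$ on each interval into which the shuffles cut $[0,1]$.
The expected number of these intervals is $1+\lambda$.
Over an exponential time of rate $\lambda$, the oscillation reaches $w$ with probability at most $Ce^{-w\sqrt\lambda/C}$.
Since $w\sqrt\lambda=k^\iota$, we get $\Prb(\mathcal G)\to1$.

On $\mathcal G$, a process started in $O$ stays in $\{\chi=1\}$.
Its cell then follows the biased chain, which is independent of $\mathcal G$.
Given the chain, $W$ and all jump times, $X_1$ is a uniform point of the final core plus a fixed vector of length less than $w$.
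On the part of the final cell lying in $O$, its conditional density is at least the reciprocal of the volume of the cell.
Therefore
\begin{equation}\label{fine}
p_\omega(x,y)\ge\Prb(\mathcal G)\,\bar p_\omega(x,y)\qquad(x,y\in O).
\end{equation}
In particular $\|p_\omega(x,\cdot)-\bar p_\omega(x,\cdot)\|_1\to0$ as $k\to\infty$, uniformly in $x\in O$ and $\omega$.
By Step 3, the family $\Xi=(\theta_\omega)$ lies in $B$ when $m$ and then $k$ are large.

\emph{Step 5: the average likelihood.}
Let $\underline p=\Prb(\mathcal G)\bar p$ on $O\times O$, and $\underline p(x,y)=k^{-4}\phi_1(y)$ elsewhere.
By \eqref{linear}, \eqref{crude} and \eqref{fine}, we have $p_\omega\ge\underline p\,(1+h\omega_j)$.
The Cauchy--Schwarz inequality on the complement of $O\times O$ gives
\begin{equation}\label{cost}
\E_0\log^+(p_0/\underline p)\le\E_0\log^+(p_0/\bar p)-\log\Prb(\mathcal G)+C_mk^{-\iota/2}\log k .
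\end{equation}
Take $n=\lfloor N/\log k\rfloor$ and write $j_t=j(X_{t-1},X_t)$.
Let $Y_n$ count the times $t\le n$ such that $j_t=j_{t'}$ for some other $t'\le n$.
Bound the factors belonging to those times below by $1/2$.
The others involve distinct signs, so
\[
2^{-N}\sum_\omega\prod_{t=1}^n\{1+h(X_{t-1},X_t)\,\omega_{j_t}\}\ge2^{-Y_n}.
\]
By \eqref{periodic}, $i(X_t)$ takes any given value with conditional probability at most $Ck^{-d}$, given the past.
For $t<t'$, apply this at time $t'-1$, and in case (ii) also at time $t'$.
This gives $\Prb_0(j_t=j_{t'})\le C/N$, and so $\E_0Y_n\le Cn/\log k$.

If $q_\theta=\pi_\theta$, the initial factor of $L_n$ is at least $k^{-4}\phi_1(X_0)$.
If $q_\theta$ is independent of $\theta$, it cancels from \eqref{posterior} and we may take it to be $\pi_0$.
In either case, $\bar L_n=2^{-N}\sum_\omega L_n(\theta_\omega)$ satisfies
\[
\frac1n\E_0\log^+(1/\bar L_n)\le\E_0\log^+(p_0/\underline p)+\frac C{\log k}+\frac{C\log k}n .
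\]
By \eqref{base} and \eqref{cost}, this is below $\eps^2$ when $m$ and then $k$ are large.
Markov's inequality gives the required probability bound.
Finally, \eqref{Rbound} and the choice of $\iota$ give $\max_\omega R_{\theta_\omega}^\gamma=o(n)$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\theta_j'$ be $\theta_0$ with an additional constant drift of length $1/j$.
These processes are uniformly ergodic, with $R_{\theta_j'}=1$.
Girsanov's theorem gives $\KL(\theta_j')\le1/(2j^2)$, and $\KL(\theta_j')>0$ because the conditional mean of $X_1$ has changed.
Put
\[
\eps_l=\min\{2^{-l},\ \tfrac14\KL(\theta_1'),\ldots,\tfrac14\KL(\theta_l')\}\le\tfrac18\qquad(l\ge1).
\]
Let $n_0=0$, and take $(n_l,\Xi_l)$ from Lemma \ref{families} with $\eps=\eps_l$.
By the ergodic theorem we may choose $n_l>n_{l-1}$ so large that $\eps_ln_l\ge l$ and
\[
\Prb_0\Big(\max_{j\le l}L_{n_l}(\theta_j')>e^{-3\eps_ln_l}\Big)\le2^{-l}.
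\]
Give $\theta_j'$ the weight $e^{-n_{j-1}}$, spread the weight $e^{-\eps_ln_l}$ evenly over $\Xi_l$, and normalise to obtain $\Pi$.
Condition \eqref{kl} holds.
So does the moment condition, because $\sum_l\exp(-\eps_ln_l+a\eps_l^2n_l)<\infty$ for every $a$.

Consider the weighted sum of likelihoods at time $n_l$.
Outside an event of probability at most $3\cdot2^{-l}$:
\begin{itemize}
\item $\Xi_l$ contributes at least $e^{-2\eps_ln_l}$;
\item the $\theta_j'$ with $j\le l$ contribute at most $2e^{-3\eps_ln_l}$;
\item the $\theta_j'$ with $j>l$ contribute at most $2^{l+1}e^{-n_l}$, by Markov's inequality.
\end{itemize}
Since $\eps_ln_l\ge l$ and $\eps_l\le1/8$, the last two quantities are negligible compared with the first.
Every $\Xi_l$ lies in $B$, so the Borel--Cantelli lemma gives $\Pi(B\mid X_{0:n_l})\to1$ almost surely.
\end{proof}

\section{Discussion}\label{discussion}

The two exponents have a simple interpretation.
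A transition density is nearly constant, in an integrated sense, below the length scale $1/R_\theta$.
On a compact set, weak consistency requires the data to resolve about $R_\theta^d$ cells, and strong consistency about $R_\theta^{2d}$ pairs of cells.
Theorem \ref{sharp} shows that being generated by a continuous-time equation with unit Brownian noise does not reduce either exponent.

The optimality concerns conditions on the tail of $R_\theta$ alone, over the class $\Theta$.
Priors with more structure can be consistent with heavier tails, as in Section \ref{gauss}; \citet{BW} find a similar phenomenon for Gaussian mixtures.
Our counterexamples use rapidly varying jump coefficients of linear growth, and we do not claim that the exponents are optimal in smaller classes.

All conclusions concern the transition kernel at the sampling interval.
The coefficients themselves are not identifiable throughout $\Theta$: adding a rotation of angular velocity $2\pi$ to the drift $-x$ of a planar Ornstein--Uhlenbeck process leaves $P_\theta$ unchanged.
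We have not addressed contraction rates, for which the ergodic theorem in Lemma \ref{test} would have to be replaced by a quantitative assumption.

\end{document}
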